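# The discrete variant of Farkas' Lemma and the medial law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the linearly ordered commutative rings, not assumed to be associative or unital, over which the discrete variant of Farkas' Lemma holds as an equivalence for all systems in $n\ge2$ variables. Apart from rings with zero multiplication, they are the rings without zero divisors which satisfy the medial law $(ab)(cd)=(ac)(bd)$ and over which any $n-1$ homogeneous linear equations in $n$ unknowns have a non-zero solution. For every $n\ge1$, we construct a ring over which the lemma holds in $n$ variables and fails in $n+1$. We also treat values in a torsion-free ordered module and a coefficientwise form of the lemma.

*Keywords:* Farkas' Lemma; Systems of linear inequalities; Linearly ordered rings; Non-associative rings; Medial law

## 1. Introduction

Farkas' Lemma [8] describes the consequences of a finite system of homogeneous linear inequalities. Bartl [1,2] proved it over any linearly ordered skew field. Bartl and Dubey [4], see also [3], obtained a discrete variant over linearly ordered commutative rings, under a hypothesis on their zero divisors. In that variant, a positive multiple of the consequence is a non-negative combination of the given inequalities.

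An unusual feature of [4] is that the ring $R$ may be non-associative. Its modules, however, must obey the law $(\lambda\mu)x=\lambda(\mu x)$, and $R^n$ does so only if $R$ is associative. Ordinary systems of inequalities, with coefficients and unknowns in a non-associative ring, are therefore not covered. We ask over which rings the lemma is true for such systems.

For an illustration, order $\mathbb Z[t]$ by the sign of the leading coefficient, and consider the multiplications

$$f*g=f(t+1)\,g(t+1)\qquad\text{and}\qquad f*g=\frac{d}{dt}(tfg).\tag{1}$$

Each gives a non-associative linearly ordered commutative ring without zero divisors. We shall see that the lemma holds over the first in any number of variables, and fails over the second.

The difference lies in the *medial law*

$$(a*b)*(c*d)=(a*c)*(b*d).\tag{2}$$

Over a linearly ordered commutative ring without zero divisors, the lemma in two variables is equivalent to (2). Theorem 1 gives the full classification for every $n\ge2$. Theorem 2 shows that each additional variable imposes a strictly stronger condition on the ring, whereas associative domains satisfy the lemma in all dimensions. Theorem 3 admits values in a torsion-free linearly ordered module. Theorem 4 classifies the rings over which the coefficientwise form of the lemma, used as motivation in [4], holds as an equivalence in all dimensions.

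## 2. Notation

A *ring* $R$ is an abelian group with a commutative biadditive multiplication "$*$". Neither associativity nor a unit is assumed. The ring is *linearly ordered* iff its additive group is linearly ordered and $a*b\ge0$ for all $a,b\ge0$. It is *medial* iff it satisfies (2). A *domain* is a non-zero ring without zero divisors. In a linearly ordered domain, signs multiply and non-zero factors cancel.

Fields and polynomial rings have their usual meaning. Their products, and the values of mappings, are written by juxtaposition, which binds more tightly than "$*$".

A *form* in $n$ variables is a mapping $R^n\to R$ of the shape $x\mapsto a_1*x_1+\dots+a_n*x_n$. Let $m\ge0$, and let $\alpha_1,\dots,\alpha_m,\gamma$ be forms with coefficient vectors $\mathbf a_1,\dots,\mathbf a_m,\mathbf c\in R^n$. Following [4], we consider two statements:

**(A)** Every $x\in R^n$ with $\alpha_1x\le0,\dots,\alpha_mx\le0$ satisfies $\gamma x\le0$.

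**(B)** For some $r>0$ and $u_1,\dots,u_m\ge0$ in $R$, we have

$$r*\gamma x=\alpha_1x*u_1+\dots+\alpha_mx*u_m\qquad\text{for all }x\in R^n.$$

Without associativity, (B) must be distinguished from its coefficientwise form:

**(C)** For some $r>0$ and $u_1,\dots,u_m\ge0$ in $R$, we have

$$r*c_j=a_{1j}*u_1+\dots+a_{mj}*u_m\qquad\text{for }j=1,\dots,n.$$

We name two properties of the ring:

**(F$_n$)** Statements (A) and (B) are equivalent for every $m$ and all forms in $n$ variables.

**(O$_n$)** Any $n-1$ forms in $n$ variables vanish at a common non-zero point.

Padding with zero coefficients shows that (F$_{n+1}$) implies (F$_n$). Every non-zero ring has (O$_2$), because $a*x_1+b*x_2$ vanishes at $(b,-a)$.

Let $K$ be a linearly ordered field, let $\sigma$ be an order-preserving field endomorphism of $K$, not necessarily surjective, and let $\kappa\in K$ be positive. The ordered group $K$ with the multiplication

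$$a*b=\kappa\,\sigma(ab)\tag{3}$$

is called a *twist* of $K$. An additive subgroup $R\subseteq K$ is *$n$-full* iff, for each $\xi\in K^n$, there is a positive $t\in K$ with $t\xi\in R^n$. It is *full* iff it is $n$-full for all $n$. We write $R^{(2)}$ for the additive group generated by the field products $ab$ with $a,b\in R$.

We use the following case of Bartl's result [1,2].

**Farkas' Lemma over a field.** *Let $U$ be a linearly ordered vector space over $K$, let $\Gamma\colon K^n\to U$ be linear, and let $\mathbf a_1,\dots,\mathbf a_m\in K^n$. If $\Gamma\xi\le0$ whenever all $\mathbf a_i^T\xi\le0$, then there are non-negative $w_i\in U$ such that $\Gamma\xi=\sum_i(\mathbf a_i^T\xi)w_i$ for all $\xi$.*

If $U=K$, Carathéodory's theorem allows us to assume that the vectors $\mathbf a_i$ with $w_i\ne0$ are linearly independent.

## 3. A non-associative variant of Farkas' Lemma

**Theorem 1** (*Farkas' Lemma and the Medial Law*)**.** *Let $R$ be a linearly ordered ring whose multiplication is not identically zero, and let $n\ge2$. The following are equivalent:*

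(i) *$R$ has* (F$_n$)*.*

(ii) *$R$ is a medial domain and has* (O$_n$)*.*

(iii) *$R$ is isomorphic, as an ordered ring, to a subring of a twist of a linearly ordered field, the subring being $n$-full if $n\ge3$.*

*In particular,* (F$_2$) *holds iff $R$ is a medial domain.*

**Remark 1.** Over a domain, (B) always implies (A). For domains, the theorem thus decides exactly when the implication (A) $\Rightarrow$ (B) holds in $n\ge2$ variables. In a non-zero ring with zero multiplication, both statements are always true.

**Remark 2.** A medial ring with a unit $1$ is associative, since $(a*1)*(b*c)=(a*b)*(1*c)$. Hence a non-zero unital ring with (F$_2$) is an ordinary ordered integral domain.

**Remark 3.** The first ring in (1) is a full subring of a twist of $\mathbb Q(t)$, so it has (F$_n$) for all $n$. It is not associative: $(1*1)*t=t+1$, whereas $1*(1*t)=t+2$. In the second ring, $(1*1)*(t*t)=9t^2$ and $(1*t)*(1*t)=12t^2$, so (F$_2$) fails.

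The proof uses two lemmas. The first will be needed again in Section 6.

**Lemma 1.** *Let $R$ and $n$ be as in Theorem 1. Assume that* (A) $\Leftrightarrow$ (B) *for all systems in $n$ variables, or that* (A) $\Leftrightarrow$ (C) *for all such systems. Then $R$ is a domain, has* (O$_n$)*, and satisfies*

$$a*q=b*p\ \wedge\ c*q=d*p\ \wedge\ (p,q)\ne(0,0)\quad\Longrightarrow\quad a*d=b*c.\tag{T}$$

**Proof.** The assumed equivalence holds in fewer variables too. No $r>0$ annihilates $R$. Otherwise (B) and (C) would hold for $m=0$ and every $\gamma$, so every form would vanish by (A).

Put $N_a=\{x:a*x=0\}$. We claim that $N_a=N_b$ for $0<a\le b$. The inequality $b*x\le0$ implies $a*x\le0$, as one sees by considering the sign of $x$. It suffices to prove the reverse implication, since both can then be applied to $\pm x$.

If (A) $\Leftrightarrow$ (C), the reverse implication follows from (C) with $r=a$ and $u_1=b$. If (A) $\Leftrightarrow$ (B), there are $r>0$ and $u\ge0$ with

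$$r*(a*x)=(b*x)*u\qquad\text{for all }x\in R.\tag{4}$$

If $u=0$, then (4) is statement (B) with $m=0$, and (A) shows that $a$ annihilates $R$, which is impossible. So $u>0$. Read from right to left, (4) is then statement (B) for the reverse implication.

Thus all $N_a$ with $a\ne0$ coincide. Their elements annihilate $R$, so they are zero, and $R$ is a domain.

Say that a form $\gamma$ *depends* on $\alpha_1,\dots,\alpha_k$ iff it vanishes at all their common zeros. This relation is reflexive and transitive, and it is statement (A) for the system $\pm\alpha_1,\dots,\pm\alpha_k$. Hence it holds iff the equations in (B), respectively (C), hold with $r\ne0$ and with $u_i$ of arbitrary signs.

If $\gamma$ depends on $\alpha_1,\dots,\alpha_k$ but not on $\alpha_1,\dots,\alpha_{k-1}$, then $u_k\ne0$, so $\alpha_k$ depends on $\alpha_1,\dots,\alpha_{k-1},\gamma$. The Steinitz exchange theorem therefore applies: a sequence of forms, none depending on its predecessors and all depending on $k$ given forms, has at most $k$ terms.

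Fix $e>0$ and put $\varepsilon_jx=e*x_j$. No $\varepsilon_j$ depends on the others. If $n-1$ forms had only the trivial common zero, then $\varepsilon_1,\dots,\varepsilon_n$ would all depend on them. This proves (O$_n$).

Finally, assume the premise of (T). We may suppose $(a,b)\ne(0,0)$. The forms $\alpha x=a*x_1-b*x_2$ and $\gamma x=c*x_1-d*x_2$ in two variables vanish at $(q,p)$, so some $\varepsilon_j$ does not depend on them. If $\gamma$ did not depend on $\alpha$, the sequence $\alpha,\gamma,\varepsilon_j$ would contradict the exchange theorem, as its terms depend on $\varepsilon_1,\varepsilon_2$. Hence $\gamma$ vanishes at the zero $(b,a)$ of $\alpha$, which proves (T). ∎

**Lemma 2** (*Embedding*)**.** *Every linearly ordered medial domain $R$ is isomorphic, as an ordered ring, to a subring of a twist of a linearly ordered field $K$. The subring can be chosen to contain $1$ and to generate $K$ as a field.*

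**Proof.** Define balanced products of $1,2,4,\dots$ factors by $[a]=a$ and

$$[a_1,\dots,a_{2h}]=[a_1,\dots,a_h]*[a_{h+1},\dots,a_{2h}].$$

They are symmetric in their arguments. For two factors, this is commutativity. For $2h\ge4$ factors, we may permute each half by induction, and we may exchange the second and third quarters by (2). Conjugating the transposition $(1,\,h/2+1)$ by this exchange gives $(1,\,h+1)$. Together with the permutations of the halves, it generates the symmetric group.

Fix $e>0$ in $R$, and let $P=\mathbb Z[X_a:a\in R]$ be the ordinary polynomial ring. On polynomials of degree at most $2^k$, define an additive mapping $E_k$ into $R$ by

$$E_k(X_{a_1}\cdots X_{a_d})=[a_1,\dots,a_d,e,\dots,e]\qquad(2^k\text{ entries}).$$

By symmetry, it is well defined and

$$E_{k+1}(fg)=E_kf*E_kg\qquad\text{if }\deg f,\ \deg g\le2^k.\tag{5}$$

Since $E_k1>0$, the case $g=1$ shows that the sign $s(f)$ of $E_kf$ does not depend on the admissible $k$. By (5), $s(fg)=s(f)s(g)$. As the mappings $E_k$ are additive, $I=\{f:s(f)=0\}$ is a prime ideal, and $s$ makes $P/I$ a linearly ordered integral domain. Let $K$ be its ordered field of fractions.

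Let $\varphi(a)\in K$ be the class of $X_a$. We have $E_0X_a=a$ and $E_01=e$, so $\varphi$ is additive, preserves signs, and sends $e$ to $1$. Put $\kappa=\varphi(e*e)>0$, and let $\tau\colon P\to K$ be the ring homomorphism with $\tau X_a=\varphi(a*e)/\kappa$.

For $f=X_{a_1}\cdots X_{a_d}$ and $h=2^k\ge d$, the element $\kappa^h\tau f$ is the class of

$$\tilde f=X_{a_1*e}\cdots X_{a_d*e}\,X_{e*e}^{\,h-d},$$

and symmetry gives $E_k\tilde f=E_{k+1}f$. Both facts extend additively to all $f$ of degree at most $h$. Hence $\tau f$ has the sign $s(f)$ for every $f\in P$. So $\tau$ induces an order-preserving endomorphism $\sigma$ of $K$ with $\sigma(\varphi(a))=\varphi(a*e)/\kappa$.

By (2), the mapping $E_1$ vanishes on $X_{a*b}X_{e*e}-X_{a*e}X_{b*e}$. Therefore

$$\varphi(a*b)=\varphi(a*e)\,\varphi(b*e)/\kappa=\kappa\,\sigma\bigl(\varphi(a)\varphi(b)\bigr).\qquad∎$$

**Proof of Theorem 1.** (i) $\Rightarrow$ (ii). By Lemma 1, only the medial law remains to be proved. Let $a,b>0$. Since $R$ is a domain, $b*x\le0$ implies $a*x\le0$, so (4) holds for some $r>0$ and $u$. Put $x=c$ and $x=d$ in (4), and apply (T) with $(p,q)=(u,r)$. We obtain

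$$(a*c)*(b*d)=(b*c)*(a*d).$$

This extends to all $a,b$ by changing signs. By commutativity, it is the medial law.

(ii) $\Rightarrow$ (iii). Embed $R$ in $K$ by Lemma 2, and let $n\ge3$. Let $Q\subseteq K$ be the set of fractions $a/b$ with $a,b\in R$ and $b\ne0$. Given $n-1$ such fractions $a_j/b_j$, the equations $b_j*x_j=a_j*x_n$ have a non-zero solution by (O$_n$). By (3), $x_j=(a_j/b_j)x_n$, so $x_n\ne0$.

Thus any $n-1\ge2$ elements of $Q$ have a common denominator. It follows that $Q$ is closed under subtraction and division. As it contains $R$, we have $Q=K$. Every non-zero $\xi\in K^n$ is proportional to a vector with one coordinate equal to $1$, and the other $n-1$ coordinates have a common denominator. So $R$ is $n$-full.

(iii) $\Rightarrow$ (i). The ring $R$ is a domain, so (B) implies (A). Assume (A). By (3), we have $\alpha_ix=\kappa\sigma(\mathbf a_i^Tx)$ and $\gamma x=\kappa\sigma(\mathbf c^Tx)$. Hence

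$$\mathbf a_1^T\xi\le0\ \wedge\dots\wedge\ \mathbf a_m^T\xi\le0\quad\Longrightarrow\quad\mathbf c^T\xi\le0\tag{6}$$

for all $\xi\in R^n$.

We show that (6) holds for all $\xi\in K^n$. If $n\ge3$, this follows from $n$-fullness. If $n=2$, intersect the cone on the left of (6) with a closed quadrant. The intersection is generated by at most two rays. Each lies on an axis or on a line $\mathbf a_i^T\xi=0$ with $\mathbf a_i\ne0$. It therefore contains a non-zero point of $R^2$, namely $\pm(a_{i2},-a_{i1})$ in the latter case. So (6) holds in each quadrant.

By Farkas' Lemma over $K$, we have $\mathbf c=\sum_i\lambda_i\mathbf a_i$ with $\lambda_i\ge0$, where the vectors with $\lambda_i\ne0$ are linearly independent. Renumbering, and adding zero forms if necessary, we may assume that $m\ge n$ and $\lambda_i=0$ for $i>n$. We claim that there is a $D>0$ with

$$D,\ D\lambda_1,\dots,D\lambda_n\in R^{(2)}.$$

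If $n\ge3$, choose $p,q>0$ with $p(1,\lambda_1,\dots,\lambda_{n-1})\in R^n$ and $q(1,\lambda_n)\in R^2$, and take $D=pq$. If $n=2$, fix $e>0$ in $R$ and distinguish three cases. If both $\lambda_i$ are non-zero, take $D=|\det(\mathbf a_1,\mathbf a_2)|$ and use Cramer's rule. If just one $\lambda_i$ is non-zero, take $D=e|a_{ij}|$ with $a_{ij}\ne0$. If both vanish, take $D=e^2$.

By (3), the elements $r=\kappa\sigma(D)>0$ and $u_i=\kappa\sigma(D\lambda_i)=r\sigma(\lambda_i)\ge0$ lie in $R$. In the field $K$, we have

$$r\,\gamma x=r\kappa\,\sigma\Bigl(\sum_i\lambda_i\mathbf a_i^Tx\Bigr)=\sum_iu_i\,\alpha_ix.$$

Applying $\kappa\sigma$ to both sides gives (B). ∎

## 4. The number of variables

**Theorem 2** (*Strict Hierarchy*)**.** *For every $n\ge1$, there is a linearly ordered domain which has* (F$_n$) *and does not have* (F$_{n+1}$)*.*

**Remark 4.** By Theorem 1, the domain obtained for $n=1$ is not medial. So the assumption $n\ge2$ in that theorem cannot be dropped.

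**Remark 5.** Condition (ii) of Theorem 1 is a first-order sentence. By Theorem 2 and compactness, the linearly ordered domains which have (F$_n$) for all $n$ form an axiomatizable class that is not finitely axiomatizable.

**Proof for $n\ge2$.** Order $K=\mathbb Q(t)$ so that $t$ is positive and infinitely large. Take $\sigma(t)=t^{n+1}$ and $\kappa=1$. The field $K$ has dimension $n+1$ over $K_0=\mathbb Q(t^{n+1})$. Put

$$H=\bigoplus_{j=0}^{n-1}K_0\,t^j,\qquad R=\bigoplus_{j=0}^{n-1}\mathbb Z[t^{n+1}]\,t^j.$$

Then $R$ is a subring of the twist, because $R*R\subseteq\mathbb Z[t^{n+1}]$.

For $\xi\in K^n$, the $K_0$-linear mapping $s\mapsto(s\xi_j+H)_j$ from $K$ to $(K/H)^n$ has a non-zero kernel, by comparing dimensions. Take $s>0$ in the kernel and clear the denominators of the $s\xi_j$ by a positive element of $\mathbb Z[t^{n+1}]$. This shows that $R$ is $n$-full, so it has (F$_n$).

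The $n$ equations $1*x_{j+1}=t*x_j$, where $j=1,\dots,n$, have coefficients in $R$ and force $x_j=t^{j-1}x_1$. If $x_1\ne0$, these are $n+1$ elements of $H$ linearly independent over $K_0$, which is impossible. So (O$_{n+1}$) fails, and hence (F$_{n+1}$) fails. ∎

**Proof for $n=1$.** We perturb a twist so that identities of the type (4) remain available but (T) fails.

*The field.* Let $L=\mathbb R(Y_1,Y_2,\dots)$, where $Y_j$ exceeds every element of $\mathbb R(Y_1,\dots,Y_{j-1})$. Order the Laurent series field $K=L((t))$ by the sign of the lowest coefficient, and let $\nu$ denote the order in $t$. Let $\sigma$ act termwise, fixing $\mathbb R$ and sending $Y_j$ to $Y_{j+1}$ and $t$ to $t^2$. It preserves signs and doubles $\nu$. Put $L_0=\sigma(L)$ and $K_0=\sigma(K)=L_0((t^2))$.

Let $(a_i,b_i)$, $i\in J$, be all pairs of non-zero elements of $K$ for which the lowest term of $a_i/b_i$ is not a rational number. Both $|J|$ and the dimension of $L=L_0(Y_1)$ over $L_0$ equal the continuum. Choose a basis of $L$ over $L_0$ consisting of $1$ and positive elements $s_i$, $i\in J$. Put $u_i=s_i\sigma(a_i/b_i)$.

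Expand the elements of $K$ in the monomials $t^d$ and $s_it^d$, with coefficients in $L_0$. Let $\pi\colon K\to K_0$ retain only the monomials $t^{2d}$. Choose additive mappings $\ell,\ell_i\colon K\to\mathbb Q$ as follows:

- $\ell$ depends only on the coefficient of $t^2$, and $\ell(t^2)=1$;
- $\ell_i$ depends only on the coefficient of $s_it^{\nu(u_i)}$, with $\ell_i(u_i)=1$ and $\ell_i(s_i)=0$.

The last two requirements are compatible. If $\nu(u_i)\ne0$, the second is automatic. If $\nu(u_i)=0$, the relevant coefficient of $u_i$ is not rational.

*The perturbation.* For a symmetric biadditive $\eta\colon K\times K\to K$, let $g(\eta)$ be the infimum of $\nu(\eta(x,y))-\nu(xy)$ over $x,y\ne0$. The mappings with $g(\eta)\ge1$ form a complete metric space $\mathcal H$, with distance $2^{-g(\eta-\eta')}$.

For $\eta\in\mathcal H$ and $b\ne0$, the additive mapping $M_bz=bz+\eta(b,z)$ shifts $\nu$ by exactly $\nu(b)$. It is invertible by a geometric series. Put $T_i=M_{a_i}M_{b_i}^{-1}$ and

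$$\Delta_if=s_i\,\sigma(T_i\sigma^{-1}f)-u_if\qquad\text{for }f\in K_0.$$

If primes refer to another $\eta'\in\mathcal H$, then

$$T_i-T_i'=(M_{a_i}-M'_{a_i})M_{b_i}^{-1}+T_i'(M'_{b_i}-M_{b_i})M_{b_i}^{-1}.$$

This mapping shifts $\nu$ by at least $\nu(a_i/b_i)+g(\eta-\eta')$. Consequently,

$$\nu(\Delta_if-\Delta_i'f)\ge\nu(u_i)+\nu(f)+2g(\eta-\eta').\tag{7}$$

For $\eta'=0$ we have $\Delta_i'=0$, so (7) also bounds $\Delta_i$ itself. Define

$$(\Phi\eta)(x,y)=\ell(x)\ell(y)t^5+\sum_{i\in J}\bigl(\ell_i(x)\,\Delta_i\pi y+\ell_i(y)\,\Delta_i\pi x\bigr).$$

For fixed $x$ and $N$, only finitely many $i$ satisfy both $\ell_i(x)\ne0$ and $\nu(u_i)\le N$. So the sum converges by (7).

Moreover, $\ell_i(x)\ne0$ implies $\nu(x)\le\nu(u_i)$, the relation $\ell(x)\ne0$ implies $\nu(x)\le2$, and $\pi$ does not lower $\nu$. Thus $\Phi\eta\in\mathcal H$ and $g(\Phi\eta-\Phi\eta')\ge2g(\eta-\eta')$. So $\Phi$ is a contraction. Let $\eta$ be its fixed point, and define

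$$x*y=\sigma\bigl(xy+\eta(x,y)\bigr).$$

This product has the sign of $xy$, so it makes $K$ a linearly ordered domain.

*Property* (F$_1$). For $f\in K_0$, the fixed point equation gives $\eta(s_i,f)=0$ and $\eta(u_i,f)=\Delta_if$. Since $b_i*z=\sigma(M_{b_i}z)$ lies in $K_0$, we obtain

$$u_i*(b_i*z)=\sigma\bigl(s_i\sigma(M_{a_i}z)\bigr)=s_i*(a_i*z)\qquad\text{for all }z.$$

Given non-zero $a,b$ of the same sign, choose $q\in\mathbb Q$ such that $a=qb$ or $(a-qb,b)=(a_i,b_i)$ for some $i$. Then (4) holds with $(r,u)=(1,q)$ or $(r,u)=(s_i,u_i+qs_i)$, respectively. Comparing signs gives $u>0$. In one variable, (A) means that the coefficient of $\gamma$ is zero or has the same sign as the coefficient of one of the given forms. So (F$_1$) holds.

*Failure of* (F$_2$). On $K_0\times K_0$, we have $\eta(x,y)=\ell(x)\ell(y)t^5$. Hence $1*t^6=t^2*t^4$ and $t^2*t^6=t^4*t^4$, but $1*t^4\ne t^2*t^2$. This violates (T), so (F$_2$) fails by Lemma 1. ∎

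## 5. Values in a linearly ordered module

As in [4], we now let $\gamma$ take its values in a module, but we impose no associative law on it. A *linearly ordered module* is a linearly ordered abelian group $V$ with a biadditive product $R\times V\to V$ such that $a*v\ge0$ for $a\ge0$ and $v\ge0$. It is *torsion-free* iff $a*v\ne0$ for $a\ne0$ and $v\ne0$. Statements (A) and (B) make sense for

$$\gamma x=x_1*v_1+\dots+x_n*v_n,\qquad v_1,\dots,v_n\in V,$$

with the multipliers $u_i$ taken from $V$.

**Theorem 3.** *Let $R$ be a linearly ordered domain with* (F$_n$) *for all $n$, and let $V$ be a torsion-free linearly ordered module. Then* (A) $\Leftrightarrow$ (B) *for all $m,n$, all forms $\alpha_i$ and all such $\gamma$ iff*

$$(a*b)*(c*v)=(a*c)*(b*v)\qquad\text{for all }a,b,c\in R\text{ and }v\in V.\tag{8}$$

**Proof.** *Necessity.* We may take $a,b,c,v$ positive. The case of one variable gives $r>0$ and $u\ge0$ with $r*(x*v)=(a*x)*u$ for all $x\in R$. Put

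$$(p_1,w_1)=(a*b,\ b*v),\qquad(p_2,w_2)=(a*c,\ c*v),\qquad(p_3,w_3)=(r,u).$$

Then $p_3*w_i=p_i*w_3$ for $i=1,2$.

Statement (A) holds for the three forms $\alpha_ix=p_i*x_i$ and for $\gamma x=\sum_ix_i*w_i$. So there are $s>0$ and $u_1,u_2,u_3\in V$ with $s*(y*w_i)=(p_i*y)*u_i$ for all $y\in R$. Hence

$$s*(p_j*w_i-p_i*w_j)=(p_i*p_j)*(u_i-u_j).$$

Taking $j=3$ gives $u_1=u_2=u_3$. Taking $(i,j)=(1,2)$ then gives $p_2*w_1=p_1*w_2$, which is (8).

*Sufficiency.* As $V$ is torsion-free, (B) implies (A). Assume (A). By the proof of Theorem 1, $R$ is a full subring of a twist of a field $K$, and contains the unit of $K$, which we denote by $e$. By (8), we have $(p*e)*\gamma x=\sum_j(p*x_j)*(e*v_j)$. Together with (3), this gives

$$(p*e)*\gamma x=(q*e)*\gamma x'\qquad\text{if }p,q\in R,\quad x,x'\in R^n,\quad px=qx'.\tag{9}$$

For $\xi\in K^n$, let $s(\xi)$ be the sign of $\gamma(t\xi)$, where $t>0$ and $t\xi\in R^n$. Every positive element of $K$ is a quotient of positive elements of $R$, so this sign does not depend on $t$, by (9). Any two vectors admit a common $t$. It follows that $Z=\{\xi:s(\xi)=0\}$ is a subspace, and that $s$ makes $K^n/Z$ a linearly ordered vector space.

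By (A), Farkas' Lemma over $K$ applies to the quotient mapping. It yields $\mathbf w_i\in K^n$ with $s(\mathbf w_i)\ge0$ and

$$\xi-\sum_i(\mathbf a_i^T\xi)\,\mathbf w_i\in Z\qquad\text{for all }\xi\in K^n.\tag{10}$$

Choose a positive $p\in R$ with all $p\mathbf w_i\in R^n$, and put $r=p*e>0$ and $u_i=\gamma(p\mathbf w_i)\ge0$. By additivity, (B) follows if, for each $k$, the mapping

$$\delta(y)=(p*e)*(y*v_k)-\sum_i(a_{ik}*y)*u_i$$

vanishes on $R$.

We first find one positive zero. Choose $y>0$ in $R$ such that $py$, all $a_{ik}y$, and all coordinates of the vectors $a_{ik}yp\mathbf w_i$ lie in $R$. Then $a_{ik}*y=(a_{ik}y)*e$. If $\mathbf e_k$ is the $k$th unit vector, (9) and (10) give

$$\delta(y)=(e*e)*\gamma\Bigl(py\bigl(\mathbf e_k-\sum_ia_{ik}\mathbf w_i\bigr)\Bigr)=0.$$

Next, apply (8) to the first term of $\delta(y)$. This writes $\delta(y)$ as a sum of terms $(d*y)*z$, where $d\in R$ and $z\in V$ do not depend on $y$. For any $y'\in R$, (8) gives

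$$\bigl((y'*e)*e\bigr)*\bigl((d*y)*z\bigr)=\bigl((y'*e)*(d*y)\bigr)*(e*z).$$

The right side is symmetric in $y$ and $y'$, because $R$ is medial. Thus

$$\bigl((y*e)*e\bigr)*\delta(y')=\bigl((y'*e)*e\bigr)*\delta(y)=0,$$

and $\delta(y')=0$ since $V$ is torsion-free. ∎

## 6. The coefficientwise variant

We return to forms with values in $R$ and consider statement (C).

**Theorem 4.** *Let $R$ be a linearly ordered ring whose multiplication is not identically zero. Then* (A) $\Leftrightarrow$ (C) *for all systems in any number of variables iff the ordered group $R$ can be identified with a full subgroup of a linearly ordered field $K$ in such a way that*

$$a*b=\theta(ab),$$

*where $\theta\colon R^{(2)}\to R$ is additive and preserves signs.*

**Remark 6.** By the proof of Theorem 1, every domain with (F$_n$) for all $n$ is of this kind, with $\theta=\kappa\sigma$. The second ring in (1) shows that the converse is false.

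**Proof.** *Sufficiency.* Since $\theta$ preserves signs and $R$ is full, (A) is equivalent to (6) on $K^n$. This holds iff $\mathbf c$ is a non-negative combination of the $\mathbf a_i$ over $K$. By fullness, that means $r\mathbf c=\sum_iu_i\mathbf a_i$ for some $r>0$ and $u_i\ge0$ in $R$. As $\theta$ is injective, this is (C).

*Necessity.* By Lemma 1, $R$ is a domain with (T) and with (O$_n$) for all $n\ge2$. We construct $K$ from partial mappings of $R$.

For $a,b\in R$ with $b\ne0$, the set $\{(x,y):a*x=b*y\}$ is the graph of an additive mapping $x\mapsto y$ defined on a subgroup of $R$. We call it the *ratio* $a{:}b$. It sends $b$ to $a$, and it multiplies all signs by the sign of $a*b$. By (T), every ratio $f$ satisfies

$$x*f(x')=x'*f(x)\tag{11}$$

on its domain.

Conversely, a partial mapping $f$ which satisfies (11) and is defined at $x\ne0$ is a restriction of $f(x){:}x$. If $f=a{:}b$, then $f(x){:}x$ sends $b$ to $a$, so it is in turn a restriction of $f$. Thus a ratio is determined by its value at any one non-zero point of its domain.

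Any finitely many composites of ratios are defined at a common point $x_0\ne0$. To see this, start with the unknown $x_0$ and introduce one unknown and one equation for each application of a ratio. By the appropriate (O$_n$), the system has a non-zero solution, and $x_0=0$ would force all the unknowns to vanish.

Let $\lambda,\mu$ be ratios. Their pointwise sum satisfies (11). So does their composite. This is clear if $\mu$ is zero or $x=x'=0$. Otherwise it follows by applying (T) to

$$x*\mu x'=x'*\mu x,\qquad\lambda\mu x*\mu x'=\lambda\mu x'*\mu x.$$

Hence the sum and the composite extend to unique ratios $\lambda+\mu$ and $\lambda\mu$.

The additive group laws, associativity and distributivity follow by evaluating at a non-zero point where all the composites involved are defined. At such a point, (11) also gives

$$x*\lambda\mu x=\mu x*\lambda x=x*\mu\lambda x,$$

so $\lambda\mu=\mu\lambda$. Fix $e>0$. The ratio $e{:}e$ is the identity, and $b{:}a$ is inverse to $a{:}b$ if $a\ne0$. So the ratios form a field $K$. It is linearly ordered by declaring the sign-preserving ratios positive.

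Identify $a\in R$ with $a{:}e$. This is an embedding of ordered groups with $e=1$. If $\lambda$ sends $x$ to $y$, then the product of $\lambda$ and $x$ in $K$ is $y$, as evaluation at $e$ shows. Hence $R$ is full, and $a{:}b=a/b$ in $K$. For $b,x\ne0$, the equation $a*x=b*y$ says that $a{:}b=y{:}x$. The cases $b=0$ and $x=0$ being clear, we obtain

$$a*x=b*y\iff ax=by.\tag{12}$$

Finally, let $\mathbf a,x\in R^n$. Choose a positive $t\in R$ such that all $ta_j$ and $ta_jx_j$ lie in $R$. By (12), $e*(ta_j)=a_j*t$ for all $j$. This is statement (C), in both directions, for the two forms with coefficients $\mathbf a$ and $t\mathbf a$. By (A), they have the same sign at every point. By (12) again,

$$\sum_j(ta_j)*x_j=(t\,\mathbf a^Tx)*e.$$

So $\sum_ja_j*x_j$ has the sign of $\mathbf a^Tx$. As $n$ is arbitrary, the rule $\theta(\mathbf a^Tx)=\sum_ja_j*x_j$ defines an additive sign-preserving mapping on $R^{(2)}$. ∎

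Both implications are needed in Theorem 4. Over domains, (A) $\Rightarrow$ (B) forces the medial law, but (A) $\Rightarrow$ (C) places no restriction on subrings.

**Proposition 1.** *Every linearly ordered domain $R$ is an ordered subring of a linearly ordered domain over which* (A) *implies* (C) *for all systems.*

**Proof.** By Hahn's embedding theorem (see [9]), every linearly ordered abelian group embeds in the additive group of a linearly ordered field. Let $\varphi\colon R\to K$ be such an embedding. On $R'=R\oplus tK[t]$, define

$$(a+f)*(b+g)=a*b+\bigl(\varphi(a)g+\varphi(b)f+fg\bigr).$$

If $f\ne0$, give $a+f$ the sign of the leading coefficient of $f$. Then $R'$ is a linearly ordered domain extending $R$.

Consider a system with coefficients in $R$, and apply Farkas' Lemma to its image over $K$. If some $\xi\in K^n$ violates the implication, then $x=t\xi$ violates (A) over $R'$. Otherwise $\varphi(\mathbf c)=\sum_i\lambda_i\varphi(\mathbf a_i)$ with $\lambda_i\ge0$, and (C) holds over $R'$ with $r=t$ and $u_i=\lambda_it$. Either outcome persists in further extensions. So the union of the chain $R\subset R'\subset R''\subset\cdots$ has the required property. ∎

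## 7. Discussion

The result of Bartl and Dubey [4] and ours are complementary. Theirs allows zero divisors and an arbitrary associative module $W$ of unknowns. Over a non-associative domain, however, every module homomorphism $\alpha\colon W\to R$ is zero. Indeed, $R$ acts associatively on the ideal $\alpha(W)$, so each $z\in\alpha(W)$ satisfies

$$\bigl((a*b)*c\bigr)*z=a*\bigl(b*(c*z)\bigr)=\bigl(a*(b*c)\bigr)*z,$$

and a non-zero $z$ could be cancelled. Our forms are not required to be module homomorphisms, which is why such domains can occur in Theorem 1. On the other hand, we do not classify the rings with zero divisors over which only the implication (A) $\Rightarrow$ (B) holds.

Other related work concerns associative scalars. Scowcroft [14] proves analogues of Farkas' Lemma involving congruences over the integers and certain densely ordered rings. Chih [6] studies duality gaps over ordered rings that are not division rings. Dvorak and Kolmogorov [7] formally verify Bartl's lemma over linearly ordered division rings. We know of no earlier connection between theorems of the alternative and the medial law.

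Lemma 2 has several predecessors. Toyoda [17], Murdoch [12] and Bruck [5] represent medial quasigroups by abelian groups with automorphisms, and Sholander [15] embeds cancellative medial groupoids in quasigroups. The rearrangement of balanced products is a standard device of that theory; see [10]. The closest results are those of Krasnov and Tkachev [11, Proposition 3.12] and Tkachev [16, Theorem 5.5]. They show that a commutative medial algebra with an idempotent whose multiplication operator is invertible is an associative algebra twisted by an automorphism. Twists by endomorphisms, and the observation in Remark 2 that unital medial algebras are associative, also appear in [16]. Lemma 2 is restricted to ordered domains, but needs neither an idempotent nor an invertible multiplication operator.

Finally, (T) is a commutative form of the Thomsen condition of web geometry, and (O$_n$) plays the part of Ore's common multiple condition [13]. The use of partial mappings in Theorem 4 follows the usual construction of rings of quotients. In a commutative associative domain, the product of several denominators is a common denominator, so every (O$_n$) is automatic. In a twist this need not be so, and Theorem 2 shows that Farkas' Lemma detects the difference in every dimension.
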